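\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\Cov{{\rm Cov}}

\title{Estimation of all parameters in the reflected Ornstein--Uhlenbeck process: a short proof from Skorokhod's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a reflected Ornstein--Uhlenbeck process sampled with a fixed time step $h>0$, Hu and Xi constructed moment estimators of the three parameters and obtained their strong consistency and asymptotic normality under a nonsingularity hypothesis. We give a short, self-contained proof based on the explicit solution of the reflected equation. It needs no transition density, no spectral expansion and no recurrence theory of Markov chains. It also shows that the nonsingularity hypothesis always holds.
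\end{abstract}

\section{Introduction}

Let $W$ be a standard real Brownian motion on a probability space $(\Omega,\mathcal F,\mathbb P)$, and let $\kappa,\theta,\sigma>0$. The reflected Ornstein--Uhlenbeck (ROU) process is the nonnegative solution of
\begin{equation}\label{e:ROU}
dX_t=\kappa(\theta-X_t)\,dt+\sigma\,dW_t+dL_t,\qquad X_0=x\ge0,
\end{equation}
where $L$ is continuous and nondecreasing, starts at $0$, and increases only when $X_t=0$. The problem is to recover $\kappa,\theta,\sigma$ from $X_h,X_{2h},\dots$ when the step $h>0$ does not tend to zero.

Hu, Lee, Lee and Song \cite{HLLS} estimated the drift parameters by matching two moments of the invariant law. This law is a truncated normal (see also Ward and Glynn \cite{WG}), with density
\begin{equation}\label{e:pi}
\pi(y)=\frac{v}{u\,\Phi(v)}\,\phi\Big(\frac vu\,y-v\Big),\quad y\ge0,
\qquad\text{where}\quad u=\theta,\quad v=\frac{\sqrt{2\kappa}\,\theta}{\sigma},
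\end{equation}
and $\phi,\Phi$ denote the standard normal density and distribution function. Only two parameters appear in \eqref{e:pi}. Hu and Xi \cite{HX}, following an idea of Cheng, Hu and Long \cite{CHL}, therefore matched a third quantity, the mixed moment $g_3(u,v,\sigma)=\EE\tilde X_0\tilde X_h$ of the stationary process $\tilde X$. Their main result \cite[Theorems 2.1 and 2.2]{HX} states that the resulting estimators are strongly consistent and asymptotically normal, provided $\partial g_3/\partial\sigma$ does not vanish.

The argument in \cite{HX}, the only earlier one we know, takes from \cite{HLLS} both the ergodicity of the sampled chain and the inversion of the first two moment equations. It describes $g_3$ through Linetsky's expansion of the transition density in Hermite functions \cite{Lin}, and it invokes a central limit theorem for Markov chains. The condition on $\partial g_3/\partial\sigma$ is checked there numerically in an example.

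We work instead with the explicit solution of \eqref{e:ROU}. It shows that the initial value is forgotten at rate $e^{-\kappa t}$, which gives the limit theorems for the sample moments. It also gives the identity
\begin{equation}\label{e:idea}
\Cov(\tilde X_0,\tilde X_h)=e^{-\kappa h}\,\EE\,c(S).
\end{equation}
Here $c$ is a positive decreasing function determined by $\pi$, and $S$ is the maximum of a Brownian motion with deterministic drift over $[0,e^{2\kappa h}-1]$. If $\sigma$ increases while $u,v$ stay fixed, then $\kappa$ increases and both factors in \eqref{e:idea} go down. This removes the hypothesis of \cite{HX}. The same identity yields the joint differentiability of $g_3$, which the delta method requires and which is left implicit in \cite{HX}.

Several ingredients are classical. We construct the stationary solution as Loynes \cite{Loy} did for queues, and we use Doob's time change \cite{Doob}. Deriving limit theorems from a contraction is standard for iterated random functions \cite{WS}. The truncated normal laws were treated as an exponential family by del Castillo \cite{dC}. Differentiating an expectation after a change of measure is the likelihood ratio method \cite{Gly}. Closest to our use of \eqref{e:idea} are the results of Daley \cite{Dal}, Berkelmans, Cichocka and Mandjes \cite{BCM}, and Kella and Mandjes \cite{KM}, in which monotone dependence on the initial state forces the autocovariance to be nonincreasing in the lag. We need a strictly negative derivative, and the factor $e^{-\kappa h}$ provides it.

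Section \ref{sec:2} contains the whole proof. Section \ref{sec:3} accounts for two numerical observations made in \cite{HX}.

\section{Strong consistency and asymptotic normality}\label{sec:2}

We first solve \eqref{e:ROU}. Extend $W$ to negative times by an independent Brownian motion and set
\[
Z_t=\int_0^te^{\kappa r}(\kappa\theta\,dr+\sigma\,dW_r),\qquad t\in\RR .
\]
Then \eqref{e:ROU} reads $d(e^{\kappa t}X_t)=dZ_t+e^{\kappa t}dL_t$. Recall Skorokhod's lemma \cite[Lemma 3.6.14]{KS}: if $z$ is continuous on $[s,\infty)$ and $z_s\ge0$, then $\ell_t=\max_{s\le r\le t}(-z_r)^+$ is the only continuous nondecreasing function with $\ell_s=0$ that keeps $z+\ell\ge0$ and increases only when $z+\ell=0$. Hence the unique solution started from $y\ge0$ at time $s$ is
\begin{equation}\label{e:sol}
X^{s,y}_t=e^{-\kappa t}\max\Big\{e^{\kappa s}y+Z_t-Z_s,\ \max_{s\le r\le t}(Z_t-Z_r)\Big\},\qquad t\ge s,
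\end{equation}
and $X=X^{0,x}$. To start in the infinite past, define
\[
\tilde X_t=e^{-\kappa t}\sup_{r\le t}(Z_t-Z_r)=\sup_{r\le t}\int_r^te^{-\kappa(t-q)}(\kappa\theta\,dq+\sigma\,dW_q).
\]
This is a fixed functional of the past increments $(W_{t-r}-W_t)_{r\ge0}$. So $\tilde X$ is stationary, and $\tilde X_0$ is independent of $(W_t)_{t\ge0}$. All moments of $\tilde X_0$ are finite, by Doob's inequality for the Gaussian martingale $r\mapsto\int_{-r}^0e^{\kappa q}dW_q$, whose variance is at most $1/(2\kappa)$. Splitting the supremum at $r=s$ shows that $\tilde X_t$ equals \eqref{e:sol} with $y=\tilde X_s$. Thus $\tilde X$ solves the reflected equation, and
\begin{equation}\label{e:contr}
|X^{s,y}_t-\tilde X_t|\le e^{-\kappa(t-s)}|y-\tilde X_s|,\qquad t\ge s .
\end{equation}

Let $F(y,z)=(y,y^2,yz)^\top$ and put
\[
M_n=(M_{1,n},M_{2,n},M_{3,n})^\top=\frac1n\sum_{k=1}^nF(X_{kh},X_{(k+1)h}),\qquad
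\xi_k=F(\tilde X_{kh},\tilde X_{(k+1)h}).
\]
We shall use the classical central limit theorem for functions of independent variables (Ibragimov \cite{Ibr}; see \cite[Theorem 21.1]{Bil}), in the vector form given by the Cram\'er--Wold device.

\begin{quote}
Let $(\varepsilon_k)_{k\in\mathbb Z}$ be i.i.d.\ with values in a Polish space, and let $\zeta_k=\Psi(\varepsilon_k,\varepsilon_{k-1},\dots)$ be square integrable random vectors. Suppose that $\sum_{m\ge1}\|\zeta_0-\zeta^{(m)}\|_2<\infty$, where each $\zeta^{(m)}$ is a function of $\varepsilon_{-m},\dots,\varepsilon_0$. Then $\Gamma=\sum_{k\in\mathbb Z}\Cov(\zeta_0,\zeta_k)$ converges absolutely, and $n^{-1/2}\sum_{k=1}^n(\zeta_k-\EE\zeta_0)\Rightarrow N(0,\Gamma)$.
\end{quote}

\begin{lem}\label{le:erg}
The variable $\tilde X_0$ has density $\pi$. For every initial value $x\ge0$,
\[
M_n\to\EE\xi_0\quad\text{a.s.},\qquad \sqrt n\,(M_n-\EE\xi_0)\Rightarrow N(0,\Gamma),
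\]
where the series $\Gamma=\sum_{k\in\mathbb Z}\Cov(\xi_0,\xi_k)$ converges absolutely.
\end{lem}

\begin{proof}
We identify the law by solving Stein's equation. Let $w$ be continuous with compact support in $[0,\infty)$ and $\int w\pi=0$, and choose $f$ with $f'(y)=\frac{2}{\sigma^2\pi(y)}\int_0^yw\pi$. Then $f'$ has compact support, $f'(0)=0$, and $\frac{\sigma^2}2f''+\kappa(\theta-y)f'=w$. It\^o's formula and stationarity give
\[
0=\EE f(\tilde X_1)-\EE f(\tilde X_0)=\EE w(\tilde X_0).
\]
As this holds for every such $w$, the law of $\tilde X_0$ is a multiple of $\pi(y)dy$, and hence equal to it.

The pieces $\varepsilon_k=(W_{kh+r}-W_{kh})_{0\le r\le h}$ are i.i.d., and $\xi_k$ is a fixed function of $\varepsilon_k,\varepsilon_{k-1},\dots$. So $(\xi_k)$ is ergodic, and Birkhoff's theorem gives $\frac1n\sum_{k=1}^n\xi_k\to\EE\xi_0$ a.s.

Since $F$ is quadratic, $|F(a+d)-F(a)|\le C|d|(1+|a|+|d|)$ for $a,d\in\RR^2$. By \eqref{e:contr}, the Cauchy--Schwarz inequality and $\EE\tilde X_0^4<\infty$,
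\begin{equation}\label{e:L2}
\big\|F(X^{s,y}_{kh},X^{s,y}_{(k+1)h})-\xi_k\big\|_2\le C_y\,e^{-\kappa(kh-s)},\qquad s\le kh,
\end{equation}
with $C_y$ independent of $s$ and $k$. We use this bound twice. With $k=0$ and $(s,y)=(-mh,0)$, it approximates $\xi_0$ by a function of $\varepsilon_{-m},\dots,\varepsilon_0$ with error $C_0e^{-\kappa mh}$. The central limit theorem above therefore applies to $(\xi_k)$. With $(s,y)=(0,x)$, it shows that $\sum_{k\ge1}|F(X_{kh},X_{(k+1)h})-\xi_k|$ has finite mean. Hence $M_n-\frac1n\sum_{k=1}^n\xi_k=O(1/n)$ a.s., and both limit theorems pass to $M_n$.
\end{proof}

We now use $(u,v,\sigma)\in(0,\infty)^3$ as coordinates. The original parameters are
\[
(\theta,\kappa,\sigma)=\eta(u,v,\sigma):=\Big(u,\ \frac{v^2\sigma^2}{2u^2},\ \sigma\Big).
\]
Write $\EE\xi_0=g(u,v,\sigma)=(g_1,g_2,g_3)^\top$. Thus $g_1,g_2$ are the first two moments of $\pi$,
\[
g_1(u,v)=u+\frac uv\,\frac{\phi(v)}{\Phi(v)},\qquad g_2(u,v)=\frac{u^2}{v^2}+u\,g_1(u,v),
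\]
and $g_3(u,v,\sigma)=\EE\tilde X_0\tilde X_h$. The estimating equations of \cite{HX} are
\begin{equation}\label{e:sys}
g_1(u,v)=M_{1,n},\qquad g_2(u,v)=M_{2,n},\qquad g_3(u,v,\sigma)=M_{3,n}.
\end{equation}

\medskip
\noindent\textbf{The estimators of Hu and Xi.}
\begin{enumerate}
\item[(i)] The pair $(\hat u_n,\hat v_n)$ is the solution of the first two equations in \eqref{e:sys}.
\item[(ii)] The number $\hat\sigma_n$ is the solution of $g_3(\hat u_n,\hat v_n,\cdot)=M_{3,n}$.
\item[(iii)] Finally, $(\hat\theta_n,\hat\kappa_n,\hat\sigma_n)=\eta(\hat u_n,\hat v_n,\hat\sigma_n)$.
\end{enumerate}
If \eqref{e:sys} has no solution in $(0,\infty)^3$, we give the estimators an arbitrary fixed value.

It remains to invert $g$. The main step concerns its third component.

\begin{lem}\label{le:g3}
The function $g_3$ is $C^1$ on $(0,\infty)^3$, and $\partial g_3/\partial\sigma<0$ everywhere.
\end{lem}

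\begin{proof}
Let $S=\max_{0\le t\le h}(-Z_t)\ge0$. Formula \eqref{e:sol} gives
\[
e^{\kappa h}\tilde X_h=Z_h+S+(\tilde X_0-S)^+ .
\]
Multiply by $\tilde X_0-g_1$ and take expectations. Since $\tilde X_0$ is independent of $(Z_h,S)$, we obtain
\begin{equation}\label{e:cov}
g_3=g_1^2+e^{-\kappa h}G,\qquad G=\EE\,c(S),\qquad c(s)=\int_s^\infty(y-g_1)(y-s)\pi(y)\,dy .
\end{equation}
The function $c$ depends on $u,v$ but not on $\sigma$. For $s>0$,
\[
c'(s)=-\int_s^\infty(y-g_1)\pi(y)\,dy<0,
\]
because conditioning $\tilde X_0$ to exceed $s$ raises its mean. As $c(\infty)=0$, the function $c$ is positive and decreasing on $[0,\infty)$.

The process $-Z_t$ has independent Gaussian increments, mean $-u(e^{\kappa t}-1)$ and variance $(u/v)^2(e^{2\kappa t}-1)$. The time change $r=e^{2\kappa t}-1$ thus gives, for a standard Brownian motion $B$,
\begin{equation}\label{e:S}
S\overset{d}{=}\frac uv\,\max_{0\le r\le T}\big\{B_r-v(\sqrt{1+r}-1)\big\},\qquad T=e^{2\kappa h}-1 .
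\end{equation}
For fixed $u,v$, the parameter $\sigma$ enters \eqref{e:S} only through $T$, which increases with $\sigma$. So $G$ is positive and nonincreasing in $\sigma$.

To see that $G$ is $C^1$, rescale $[0,T]$ to $[0,1]$. The right side of \eqref{e:S} has the law of $\frac{u\sqrt T}{v}\max_{[0,1]}(B-\psi)$, where $\psi(r)=v(\sqrt{1+Tr}-1)/\sqrt T$. By the Cameron--Martin formula,
\[
G=\EE\Big[c\Big(\frac{u\sqrt T}{v}\max_{[0,1]}B\Big)\exp\Big(-\int_0^1\psi'(r)\,dB_r-\frac12\int_0^1\psi'(r)^2\,dr\Big)\Big].
\]
Here $\int_0^1\psi'\,dB=\psi'(1)B_1-\int_0^1\psi''(r)B_r\,dr$, and $\psi$ is smooth jointly in $r\in[0,1]$ and the parameters. Also, $c$ is $C^1$ in $(s,u,v)$. Because $\pi$ and its parameter derivatives have Gaussian tails, $c$ and its first partial derivatives are bounded uniformly in $s\ge0$, locally uniformly in $(u,v)$. The expression in brackets is therefore $C^1$ in $(u,v,\sigma)$ for each path of $B$. On compact parameter sets, it and its gradient are bounded by $C\exp(C\max_{[0,1]}|B|)$, which is integrable. By dominated convergence $G$ is $C^1$, and so is $g_3$.

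Finally, $\partial\kappa/\partial\sigma=2\kappa/\sigma$ for fixed $u,v$. Since $G>0$ and $\partial G/\partial\sigma\le0$, \eqref{e:cov} yields
\[
\frac{\partial g_3}{\partial\sigma}=e^{-\kappa h}\Big(\frac{\partial G}{\partial\sigma}-\frac{2\kappa h}{\sigma}\,G\Big)<0.\qedhere
\]
\end{proof}

\begin{lem}\label{le:inv}
The map $(g_1,g_2)$ is injective on $(0,\infty)^2$, and $g$ is a $C^1$ diffeomorphism from $(0,\infty)^3$ onto an open set $V\subset\RR^3$.
\end{lem}

\begin{proof}
We have $\pi(y)\propto e^{\alpha_1y+\alpha_2y^2}$, where $(u,v)\mapsto\alpha=(v^2/u,\,-v^2/(2u^2))$ is a diffeomorphism from $(0,\infty)^2$ onto the convex set $(0,\infty)\times(-\infty,0)$. Let $\Lambda(\alpha)=\log\int_0^\infty e^{\alpha_1y+\alpha_2y^2}dy$. Its gradient is $(g_1,g_2)$. Its Hessian is the covariance matrix of $(\tilde X_0,\tilde X_0^2)$, which is positive definite because $\tilde X_0$ has a density. So $\Lambda$ is strictly convex, and $(g_1,g_2)$ is injective with invertible Jacobian matrix.

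The functions $g_1,g_2$ do not involve $\sigma$, while $\partial g_3/\partial\sigma<0$ by Lemma \ref{le:g3}. Hence $g$ is injective, and its Jacobian matrix is block triangular and invertible. The inverse function theorem completes the proof.
\end{proof}

From here on $\kappa,\theta,\sigma$ are the true parameters, and $\Theta=(\theta,\sqrt{2\kappa}\,\theta/\sigma,\sigma)$ is the true value of $(u,v,\sigma)$.

\begin{thm}\label{th:1}
Let $\kappa,\theta,\sigma,h>0$ and $x\ge0$ be arbitrary. With probability one, the following statements hold.
\begin{enumerate}
\item[(i)] The first two equations of \eqref{e:sys} have at most one solution $(\hat u_n,\hat v_n)\in(0,\infty)^2$ for every $n$, and exactly one for all large $n$.
\item[(ii)] For all large $n$, the equation $g_3(\hat u_n,\hat v_n,\cdot)=M_{3,n}$ has exactly one solution $\hat\sigma_n$ in $(0,\infty)$.
\item[(iii)] $(\hat\theta_n,\hat\kappa_n,\hat\sigma_n)\to(\theta,\kappa,\sigma)$ as $n\to\infty$.
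\end{enumerate}
\end{thm}

\begin{proof}
Uniqueness in (i) and (ii) follows from Lemma \ref{le:inv}. By Lemma \ref{le:erg}, $M_n\to g(\Theta)$ a.s., so $M_n$ eventually lies in the open set $V$. Then \eqref{e:sys} has the solution $g^{-1}(M_n)$, and
\[
(\hat\theta_n,\hat\kappa_n,\hat\sigma_n)=\eta(g^{-1}(M_n))\to\eta(\Theta)=(\theta,\kappa,\sigma).\qedhere
\]
\end{proof}

\begin{thm}\label{th:2}
For arbitrary $\kappa,\theta,\sigma,h>0$ and $x\ge0$,
\[
\sqrt n\,\big((\hat\theta_n,\hat\kappa_n,\hat\sigma_n)^\top-(\theta,\kappa,\sigma)^\top\big)\Rightarrow N(0,\Sigma).
\]
With $\Gamma$ as in Lemma \ref{le:erg} and $\nabla$ denoting the Jacobian matrix, the covariance is
\begin{equation}\label{e:Sig}
\Sigma=A\Gamma A^\top,\qquad A=\nabla\eta(\Theta)\,[\nabla g(\Theta)]^{-1}.
\end{equation}
\end{thm}

\begin{proof}
With probability tending to one, the estimator equals $(\eta\circ g^{-1})(M_n)$. By Lemma \ref{le:inv}, the map $\eta\circ g^{-1}$ is differentiable at $g(\Theta)$ with derivative $A$. The claim follows from Lemma \ref{le:erg} and the delta method.
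\end{proof}

\begin{rmk}
These are Theorems 2.1 and 2.2 of \cite{HX}, for the same estimators and without the nonsingularity hypothesis. Two details differ from the arXiv text. First, existence in Theorem \ref{th:1}(i) cannot hold for every $n$: for instance $M_{2,1}=M_{1,1}^2$, whereas $g_2>g_1^2$. Second, \eqref{e:Sig} corrects two misprints in the definition of $\Sigma$ there. The second test function should be $x^2$, and the middle factor in \cite[(2.17)]{HX} should be the matrix called $\bar\Sigma$.
\end{rmk}

\begin{rmk}
The sign of $\partial g_3/\partial\sigma$ can also be read from the expansion in \cite{Lin}, since its coefficients become squares after integration against $xy\,\pi(x)$. To obtain joint differentiability that way, one would have to control the derivatives of the eigenvalues and eigenfunctions in $(u,v)$. Identity \eqref{e:cov} gives both facts directly.
\end{rmk}

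\section{Comments on the numerical experiments}\label{sec:3}

We report no new simulations, but two observations from the computations in \cite{HX} can now be proved. The first is that the curve in their Figure 1, a positive multiple of $\partial g_3/\partial\sigma$, stays below zero. Lemma \ref{le:g3} shows this for all parameters.

The second is that the variation estimator $\hat\sigma_{c,n}$, defined by $\hat\sigma_{c,n}^2=\frac1{nh}\sum_{k=1}^n(X_{(k+1)h}-X_{kh})^2$, does not approach $\sigma$. Put $\Delta_t=\tilde X_t-\tilde X_0$. Lemma \ref{le:erg} gives $\hat\sigma_{c,n}^2\to2(g_2-g_3)/h=\EE\Delta_h^2/h$ a.s. If $\tilde L$ is the reflection term of $\tilde X$, It\^o's formula gives
\[
d(e^{\kappa t}\Delta_t^2)=e^{\kappa t}\big[\sigma^2+\kappa(\tilde X_0-\theta)^2-\kappa(\tilde X_t-\theta)^2\big]dt
+2\sigma e^{\kappa t}\Delta_t\,dW_t-2e^{\kappa t}\tilde X_0\,d\tilde L_t .
\]
Drop the last term, which is nonpositive, and take expectations. By stationarity,
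\[
\lim_{n\to\infty}\hat\sigma_{c,n}^2\le\sigma^2\,\frac{1-e^{-\kappa h}}{\kappa h}<\sigma^2\qquad\text{a.s.}
\]
So $\hat\sigma_{c,n}$ is inconsistent for every fixed $h$. For $\kappa=\theta=1$ and $\sigma=h=0.5$, the bound on its limit is about $0.444$. This agrees with the simulated value at $n=8000$ in \cite[Table 1]{HX}.

\begin{thebibliography}{99}\small

\bibitem{BCM} Berkelmans, W., Cichocka, A., Mandjes, M., 2020. The correlation function of a queue with L\'evy and Markov additive input. Stochastic Process. Appl. 130. arXiv:1906.02766.

\bibitem{Bil} Billingsley, P., 1968. Convergence of Probability Measures. Wiley, New York.

\bibitem{dC} del Castillo, J., 1994. The singly truncated normal distribution: a non-steep exponential family. Ann. Inst. Statist. Math. 46, 57--66.

\bibitem{CHL} Cheng, Y., Hu, Y., Long, H., 2020. Generalized moment estimators for $\alpha$-stable Ornstein--Uhlenbeck motions from discrete observations. Stat. Inference Stoch. Process. 23, 53--81.

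\bibitem{Dal} Daley, D.J., 1968. Stochastically monotone Markov chains. Z. Wahrsch. Verw. Gebiete 10, 305--317.

\bibitem{Doob} Doob, J.L., 1942. The Brownian movement and stochastic equations. Ann. of Math. 43, 351--369.

\bibitem{Gly} Glynn, P.W., 1990. Likelihood ratio gradient estimation for stochastic systems. Comm. ACM 33(10), 75--84.

\bibitem{HLLS} Hu, Y., Lee, C., Lee, M.H., Song, J., 2015. Parameter estimation for reflected Ornstein--Uhlenbeck processes with discrete observations. Stat. Inference Stoch. Process. 18, 279--291.

\bibitem{HX} Hu, Y., Xi, Y., 2021. Estimation of all parameters in the reflected Ornstein--Uhlenbeck process from discrete observations. Statist. Probab. Lett. 174. Numbering follows arXiv:2009.05162.

\bibitem{Ibr} Ibragimov, I.A., 1962. Some limit theorems for stationary processes. Teor. Veroyatnost. i Primenen. 7, 361--392.

\bibitem{KS} Karatzas, I., Shreve, S.E., 1991. Brownian Motion and Stochastic Calculus, 2nd ed. Springer, New York.

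\bibitem{KM} Kella, O., Mandjes, M., 2023. From reflected L\'evy processes to stochastically monotone Markov processes via generalized inverses and supermodularity. J. Appl. Probab. 60. arXiv:2008.04194.

\bibitem{Lin} Linetsky, V., 2005. On the transition densities for reflected diffusions. Adv. in Appl. Probab. 37, 435--460.

\bibitem{Loy} Loynes, R.M., 1962. The stability of a queue with non-independent inter-arrival and service times. Proc. Cambridge Philos. Soc. 58, 497--520.

\bibitem{WG} Ward, A.R., Glynn, P.W., 2003. Properties of the reflected Ornstein--Uhlenbeck process. Queueing Syst. 44, 109--123.

\bibitem{WS} Wu, W.B., Shao, X., 2004. Limit theorems for iterated random functions. J. Appl. Probab. 41, 425--436.

\end{thebibliography}
\end{document}
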